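# Tight Bounds on the Entropy Reached by Evolutionary Diversity Optimisation for Monotone Submodular Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diverse sets of good solutions to a submodular problem can be computed by greedy sampling followed by DIVEA, an evolutionary algorithm that maximises entropy. We determine the worst-case fraction of the optimal entropy that this approach reaches in unlimited time. With $\mu$ solutions and $\lambda\le\mu$ offspring per generation, it is exactly $\log_2\mu/(\log_2\mu+2-2\lambda/\mu)$, already for maximum coverage with a uniform constraint. We then give a selection rule, working on a larger archive, that lowers the relative loss for one offspring from about $2/\log_2\mu$ to about $0.827/\log_2\mu$ for large $\mu$. Polynomially many calls to an oracle for the best offspring reach the improved ratio up to any $\varepsilon>0$. For every fixed $\mu$, exceeding it by a constant takes exponentially many oracle calls and function evaluations.

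## 1 Introduction

A decision maker often prefers several good solutions of different structure to a single optimum. Neumann, Bossek and Neumann (2020) compute such sets for monotone submodular functions in two stages. Diversifying greedy sampling (DGS) produces $\mu$ solutions of guaranteed quality. The evolutionary algorithm DIVEA then raises their entropy by exchanging one solution at a time, keeping all solutions above a quality threshold.

They analyse the first stage and evaluate DIVEA experimentally, presenting it as a baseline. We ask how close this baseline gets to the optimal entropy at the same threshold, and how much a better algorithm can gain.

### 1.1 Related work

Antipov, Neumann and Neumann (2024) show that exchanging one solution at a time can get stuck forever. Their example concerns the total Hamming distance of vertex covers, and they ask how many solutions must be exchanged at once to escape. Nikfarjam et al. (2026) study entropy-based survivor selection with several offspring for the travelling salesperson problem.

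Approximation guarantees are known for sums of distances. Local search has ratio $1-2/\mu$ for choosing $\mu$ distinct points in a metric of negative type (Cevallos, Eisenbrand and Zenklusen 2019). Hanaka et al. (2022) apply this to diverse solutions, and their full version obtains $(1-\varepsilon)(1-1/\mu)$ when repetitions are allowed. Do et al. (2023) analyse the distance sum of greedy algorithms for submodular objectives.

Entropy is related to concave coverage. For a fixed non-decreasing, sublinear concave function, Barman, Fawzi and Fermé (2021) show that the optimal polynomial-time ratio is given by a Poisson expectation, unless P = NP. The summands of the entropy are not monotone and depend on $\mu$. Our optimal ratio is a binomial counterpart of theirs in an oracle model.

We use several existing ideas. Summing an inequality over single elements is standard for congestion games (Christodoulou and Koutsoupias 2005; Roughgarden 2015). Searching with a modified objective is non-oblivious local search (see Filmus and Ward 2014). Measuring the expected diversity of a subsample is known in ecology as rarefaction (Hurlbert 1971). Our query lower bound combines random partitions, as in Feige (1998) and Barman et al., with the $\varepsilon$-nets of Haussler and Welzl (1987).

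### 1.2 Our contribution

Throughout, $\log$ has base 2. For $\mu\ge2$ and $1\le\lambda\le\mu$, define

$$\theta_{\mu,\lambda}=\frac{\log\mu}{\log\mu+2(1-\lambda/\mu)},\qquad \rho_\mu=1-\frac{\kappa_\mu}{\log\mu},$$

where $\kappa_\mu=\mathbb E[X\log X]$ for $X\sim\mathrm{Bin}(\mu,1/\mu)$. As $\mu$ grows, $\kappa_\mu$ tends to $0.8272\ldots$

We first show that DIVEA with $\lambda$ offspring eventually reaches a $\theta_{\mu,\lambda}$ fraction of the optimal entropy, for every objective, constraint and threshold (Theorem 1). For every fixed $\mu$ and $\lambda<\mu$, this is tight on maximum coverage instances, with DIVEA started from the output of DGS (Theorem 2).

The same proofs give the exact ratio for the total Hamming distance. They answer the question of Antipov et al. in the worst case: even for vertex covers, all $\mu$ solutions may have to be exchanged at once (Corollary 1).

We then show that a different selection rule, with one offspring and an archive of $O(\mu/\varepsilon)$ solutions, reaches the ratio $\rho_\mu-\varepsilon$ (Theorem 3). Given an oracle for linear optimisation over the acceptable solutions, it needs polynomially many calls. For fixed $\mu$ and $\varepsilon$, no algorithm with this oracle reaches $\rho_\mu+\varepsilon$ with subexponentially many queries (Theorem 4).

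Our positive results do not give polynomial running times for bit mutation, and the oracle is NP-hard to implement in general. The negative results hold despite these generous resources.

Table 1 includes the population sizes used by Neumann et al.

| $\mu$ | 2 | 3 | 5 | 10 | 15 | 20 |
|---|---|---|---|---|---|---|
| DIVEA, $\theta_{\mu,1}$ | 0.500 | 0.543 | 0.592 | 0.649 | 0.677 | 0.695 |
| Optimal with the oracle, $\rho_\mu$ | 0.500 | 0.608 | 0.695 | 0.768 | 0.798 | 0.815 |

*Table 1: Worst-case fractions of the optimal entropy.*

Section 2 states the problem. Section 3 proves the guarantee for DIVEA, and Section 4 gives the matching instances. Section 5 treats the improved rule and its optimality.

## 2 Problem Formulation

Let $V$ be a set of $n\ge2$ elements and $f\colon2^V\to\mathbb R_+$ a monotone submodular function. Given a constraint $c(X)\le B$ and a threshold $f_{\min}$, the *acceptable* solutions are

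$$\mathcal F=\{X\subseteq V: c(X)\le B,\ f(X)\ge f_{\min}\}.$$

We assume $\mathcal F\ne\emptyset$. The constraint is *uniform* if $c(X)=|X|$.

A *population* $P$ is a multiset of $\mu$ acceptable solutions. Let $k_v(P)$ count its members that contain $v$. With $0\log0=0$, put

$$g(x)=x\log x,\qquad h(x)=x\log\mu-g(x).$$

The entropy of $P$ is

$$H(P)=-\sum_{v\in V}\frac{k_v(P)}\mu\log\frac{k_v(P)}\mu=\frac1\mu\sum_{v\in V}h(k_v(P)),$$

and $H^*$ is its maximum over all populations. A population is *$\lambda$-stable* if replacing at most $\lambda$ members by acceptable solutions cannot increase $H$.

The function $h$ is strictly concave, with $h(0)=h(\mu)=0$ and $1\le h(\mu-1)\le h(1)=\log\mu$. Hence $|h(k+1)-h(k)|\le\log\mu$ for integers $0\le k<\mu$. We also use $d(x)=g(x+1)-g(x)$, which is increasing and concave because $d'(x)=\log(1+1/x)$.

For a uniform constraint and a margin $m$, DGS greedily builds a set $S$ of $B-m$ elements. It forms $\mu$ solutions, each by adding $m$ random elements to $S$. Their smallest value becomes $f_{\min}$, and they form the initial population of Algorithm 1. The original DIVEA is the case $\lambda=1$.

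> **Algorithm 1: $(\mu+\lambda)$-DIVEA.** Repeat:
> 1. Create $\lambda$ independent offspring. For each, copy a uniformly random member of $P$ and flip the membership of every element independently with probability $1/n$.
> 2. Discard the offspring that are not acceptable.
> 3. From $P$ and the remaining offspring, keep $\mu$ solutions of maximum entropy, breaking ties arbitrarily.

A *linear query* takes $w\in\mathbb R^V$ and returns the lexicographically first $X\in\mathcal F$ maximising $w(X)=\sum_{v\in X}w_v$. If all members but one are fixed, $H$ is an affine function of the indicator vector of that member. So $\mu$ linear queries find the best possible offspring, and these queries model an ideal variation operator.

## 3 Diversity of Stable Populations

We compare a population with an optimal one by exchanging random subpopulations, starting with the effect on one element.

Let $1\le\lambda<\mu$, $\ell=\lambda/\mu$ and $\sigma=\ell(1-\ell)$. Take two urns of $\mu$ balls, with $k$ and $j$ marked balls respectively. Independently draw $\mu-\lambda$ balls from the first and $\lambda$ from the second, without replacement. Let $Z$ and $Y$ be the numbers of marked balls drawn, and put

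$$\Gamma(k,j)=\mathbb E\,g(Z+Y)-(1-\ell)g(k)-\ell g(j).$$

**Lemma 1.** *For all integers $0\le k,j\le\mu$, we have $\Gamma(k,j)\le2\sigma h(k)/\log\mu$.*

*Proof.* **Case $j=k$.** We have $\Gamma(0,0)=0$, so let $k\ge1$. The variables $Y$ and $k-Z$ are independent and identically distributed. Thus $U=Z+Y-k$ is symmetric, $|U|\le k$, and the hypergeometric variance formula gives

$$\mathbb EU^2=2\sigma\frac{k(\mu-k)}{\mu-1}.$$

For $|x|\le1$,

$$g(1+x)+g(1-x)=\log e\sum_{r\ge1}\frac{x^{2r}}{r(2r-1)}\le2x^2,$$

since the coefficients are positive and the value at $x=1$ is 2. Therefore

$$\Gamma(k,k)=\frac k2\,\mathbb E\bigl[g(1+U/k)+g(1-U/k)\bigr]\le2\sigma\frac{\mu-k}{\mu-1}.\tag{1}$$

Concavity of $h$ on $[1,\mu]$ gives $(\mu-k)/(\mu-1)\le h(k)/\log\mu$, as required.

**Case $j>k$.** Let the second urn have $i$ marked balls, where $k\le i<\mu$, and mark one more. This ball is drawn with probability $\ell$. Conditioned on that event, let $W$ count the other marked balls drawn from both urns. Then

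$$\mathbb EW=(1-\ell)k+i\,\frac{\lambda-1}{\mu-1}\le i.$$

By Jensen's inequality, $\Gamma(k,i+1)-\Gamma(k,i)=\ell\,(\mathbb E\,d(W)-d(i))\le0$. Hence $\Gamma(k,j)\le\Gamma(k,k)$.

**Case $j<k$.** If $j=0$ or $k=\mu$, then $Z+Y$ always lies in $[j,k]$. Its mean is $(1-\ell)k+\ell j$, so convexity of $g$ gives $\Gamma(k,j)\le0$. We may thus assume $1\le j<k\le\mu-1$.

Let the first urn have $i$ marked balls, where $j\le i<k$, and mark one more. Define $W$ as before, conditioned on this ball being drawn. Now

$$\mathbb EW=i\,\frac{\mu-\lambda-1}{\mu-1}+\ell j=i-\ell\Bigl(\frac i{\mu-1}+i-j\Bigr).$$

We bound $d$ by its tangent at $i$ and use $d'(i)\ge1/i$. This gives

$$\Gamma(i+1,j)-\Gamma(i,j)=(1-\ell)(\mathbb E\,d(W)-d(i))\le-\sigma\Bigl(\frac1{\mu-1}+\frac{i-j}i\Bigr).$$

The right side is $-\sigma/(\mu-1)$ for $i=j$, and at most $-2\sigma/(\mu-1)$ for $i>j$. Summing over $i$ and applying (1) to $\Gamma(j,j)$ yields

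$$\Gamma(k,j)\le2\sigma\frac{\mu-k+1/2}{\mu-1}.$$

Let $\mu\ge4$. We need $(\mu-k+1/2)/(\mu-1)\le h(k)/\log\mu$ for $2\le k\le\mu-1$. By concavity, it suffices to check the endpoints, where

$$h(2)=2\log\mu-2\ge\log\mu,\qquad h(\mu-1)\ge1\ge\frac{3\log\mu}{2(\mu-1)}.$$

Only $\mu=3$ with $(k,j)=(2,1)$ remains. Here $\Gamma(2,1)$ is the expectation of $g(x)-2(x-1)$ at $x=Z+Y$. This function vanishes at 1 and 2, and is at most 2 at 0 and 3. For both values of $\lambda$, we have $\Pr[Z+Y\in\{0,3\}]=1/9$. So $\Gamma(2,1)\le2/9=\sigma\le2\sigma h(2)/\log3$. ∎

**Theorem 1.** *Let $\mathcal F$ be any non-empty family and $1\le\lambda\le\mu$. Every $\lambda$-stable population has entropy at least $\theta_{\mu,\lambda}H^*$. From any initial population, the $(\mu+\lambda)$-DIVEA almost surely reaches at least this entropy.*

*Proof.* For $\lambda=\mu$, a stable population is optimal. Otherwise, let $P$ be $\lambda$-stable and $Q$ optimal. Form $R$ from $\mu-\lambda$ random members of $P$ and $\lambda$ random members of $Q$, drawn without replacement. Since $h+g$ is linear, Lemma 1 gives

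$$\begin{aligned}\mathbb EH(R)&=(1-\ell)H(P)+\ell H^*-\frac1\mu\sum_v\Gamma(k_v(P),k_v(Q))\\&\ge(1-\ell)H(P)+\ell H^*-\frac{2\sigma}{\log\mu}H(P)\\&=H(P)+\ell\bigl(H^*-H(P)/\theta_{\mu,\lambda}\bigr).\end{aligned}$$

Stability implies $\mathbb EH(R)\le H(P)$, which proves the first claim.

During a run, $H$ never decreases and takes finitely many values. Whenever the population is not $\lambda$-stable, the next generation increases $H$ with probability at least $n^{-n\lambda}$. This proves the second claim. ∎

## 4 Limitations of DIVEA

We now construct two kinds of solutions. The second kind allows larger entropy, but introducing at most $\lambda$ of them into a well-spread population of the first kind lowers the entropy.

### 4.1 Cyclic and Constant Words

Fix $\lambda<\mu$ and $\delta\in(0,1)$. For a large integer $G$, put

$$\zeta=h(1)+h(\mu-1),\qquad D=\Bigl\lfloor\frac{2G(\mu-\lambda-\delta)}\zeta\Bigr\rfloor,\qquad H_0=G\mu\,h(1).$$

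There are $G$ *groups*, each with $\mu$ positions indexed by $\mathbb Z_\mu$ and with symbols from $\mathbb Z_\mu$. There are also $\mu$ *blocks*, indexed by $\mathbb Z_\mu$, each with $D$ positions and with symbols from $\{0,1\}$. This makes $b=\mu(G+D)$ positions.

The ground set $V$ consists of all pairs of a position and one of its symbols, and one further element $z$. A *word* contains $z$ and one element for each position. We use only the following words.

- A *cyclic word* chooses a shift $a\in\mathbb Z_\mu$ separately for each group, and has symbol $a+i$ at position $i$ of that group. It has symbol 0 in all blocks.
- The *constant word* $y_l$, for $l\in\mathbb Z_\mu$, has symbol $l$ at all group positions. It has symbol 1 throughout block $l$ and symbol 0 in the other blocks.

**Lemma 2.** *If $P$ consists of $s$ constant words and $\mu-s$ cyclic words, then*

$$H(P)\le H_0-\frac s\mu\bigl(2G(\mu-s)-D\zeta\bigr).$$

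*In particular, $H(P)\le H_0-2\delta G/\mu$ for $1\le s\le\lambda$. The $\mu$ distinct constant words have entropy $H_0+D\zeta$.*

*Proof.* Let $P$ contain $j_l$ copies of $y_l$. Fix a group, and let $k_a$ cyclic members use shift $a$ in it. Symbol $l$ occurs at position $i$ exactly $k_{l-i}+j_l$ times. So the group contributes

$$\frac1\mu\sum_{a,l\in\mathbb Z_\mu}h(k_a+j_l).$$

If one of the vectors $(k_a)$ and $(j_l)$ has an entry of at least 2, it also has a zero entry. By concavity, moving one unit from the former to the latter does not decrease the sum. The sum is therefore largest when both vectors are binary. Then $s(\mu-s)$ arguments equal 2, the others are 0 or 1, and they add up to $\mu^2$. Since $h(2)=2h(1)-2$, the group contributes at most $\mu h(1)-2s(\mu-s)/\mu$.

Block $l$ contributes $(D/\mu)(h(j_l)+h(\mu-j_l))$. This is concave in $j_l$ and vanishes at 0, so it is at most $D\zeta j_l/\mu$. The element $z$ contributes nothing.

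Summing gives the bound, and all estimates are equalities for the $\mu$ distinct constant words. Finally, $s\le\lambda$ implies $2G(\mu-s)-D\zeta\ge2\delta G$. ∎

### 4.2 The Maximum Coverage Problem

Next we show that the two-stage approach runs into this barrier on its own.

**Theorem 2.** *Fix $1\le\lambda<\mu$ and $\varepsilon>0$. There is a constant $K$ such that, for all integers $m\ge0$ and $G\ge K(m+1)$, some maximum coverage instance with a uniform constraint has the following properties.*

1. *It has $n,B=\Theta(G)$ and size polynomial in $n$.*
2. *With probability $1-n^{-\Omega(n)}$, DGS with margin $m$ followed by the $(\mu+\lambda)$-DIVEA never exceeds entropy $(\theta_{\mu,\lambda}+\varepsilon)H^*$.*

*Proof.* We use the words above, choosing first $\delta$ small and then $K$ large in terms of $\mu,\lambda,\varepsilon$. Set $B=b+1+m$.

**The instance.** An item is a set $T\subseteq V$, and $X$ covers it if $X\cap T\ne\emptyset$. The function $f$ counts the covered items in the following list.

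- One copy of every set of at most $2\mu$ elements that meets all words. Let $J-1$ be the number of these sets.
- $J$ copies of $\{z,v\}$ for every $v\in S\setminus\{z\}$, where $S$ is the cyclic word with all shifts 0.
- For every position, $(b+1)J$ copies of the set of its elements.

The list has polynomial length, and every word covers all of it.

Conversely, suppose $X$ contains no word. Then it misses an element of each of the $\mu$ constant words. Moreover, either it misses an element common to all cyclic words, or in some group it misses an element of each of the $\mu$ shifts. These missing elements form an uncovered item. Hence $f(X)$ is maximal exactly when $X$ contains a word.

**The run of DGS.** Suppose the current greedy set is a proper subset of $S\setminus\{z\}$. An element of $S$ at an unfilled position has gain at least $(b+2)J$, and every other element has smaller gain. So the first $b$ steps select $S\setminus\{z\}$. Step $b+1=B-m$ selects $z$, because $z$ covers all remaining items and no other element covers $\{z\}$.

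Thus $f_{\min}=f(S)=f(V)$. The acceptable solutions are the words extended by at most $m$ further elements. By Lemma 2, $H^*\ge H_0+D\zeta$.

**The trap.** For every acceptable $X$, fix a word $\bar X\subseteq X$, cyclic if possible. For a population $P$, let $\bar P$ consist of these words, and let $s(P)$ count the constant ones. At most $\mu m$ occurrences of elements are removed in passing to $\bar P$, so

$$|H(P)-H(\bar P)|\le m\log\mu.\tag{2}$$

Put $\tau=H_0-2\delta G/\mu+m\log\mu$. By Lemma 2 and (2), every population with $1\le s(P)\le\lambda$ has entropy at most $\tau$.

Call $P$ *trapped* if $s(P)=0$ and $H(P)>\tau$. The successor of a trapped population has $s\le\lambda$ and entropy above $\tau$, so it is trapped as well. As long as $s(P)=0$, we have

$$\frac{H(P)}{H^*}\le\frac{H_0+m\log\mu}{H_0+D\zeta}\le\theta_{\mu,\lambda}+\varepsilon,$$

by the choice of $\delta$ and $K$.

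**Reaching the trap.** Call $P$ *early* if $s(P)=0$ and $H(P)\le\tau$. The initial population is early or trapped. It remains to bound the probability that an early population ever has an offspring containing a constant word.

Let $P$ be early. By (2), $H(\bar P)\le H_0-2\delta G/\mu+2m\log\mu$. A group with $\mu$ distinct shifts contributes $\mu\log\mu$ to $H(\bar P)$. So the number of groups with a repeated shift is at least

$$\frac{2\delta G/\mu-2m\log\mu}{\mu\log\mu}>\mu m$$

for large $K$. One of these groups contains no element of any $X\setminus\bar X$ with $X\in P$. In this group, some shift is used $k\ge2$ times and another is unused. Changing one member from the former shift to the latter flips $2\mu$ elements and keeps it acceptable. It raises $H$ by

$$h(k-1)+h(1)-h(k)=d(k-1)\ge2.$$

This offspring is created with probability at least $n^{-2\mu}/(e\mu)$ per generation. Since $H$ never decreases and $\tau\le H_0\le n$, the expected number of generations with an early population is at most $e\mu n^{2\mu+1}$.

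Each member of an early population lacks at least $D-m$ elements of every constant word. Such a generation therefore creates an offspring containing a constant word with probability at most $\lambda\mu n^{m-D}$. The total probability is at most

$$e\lambda\mu^2n^{2\mu+1+m-D}=n^{-\Omega(n)}.\qquad∎$$

The proof that a trapped population stays trapped does not depend on how offspring are created. Crossover, other mutation rates and linear queries cannot free it.

### 4.3 Total Hamming Distance

The total Hamming distance of $P$ is $\sum_vk_v(P)(\mu-k_v(P))$. Stability for this measure is defined as for entropy.

**Corollary 1.** *For the total Hamming distance and any non-empty family, every $\lambda$-stable population attains at least the fraction*

$$\frac{\mu-1}{\mu-1+2(1-\lambda/\mu)}$$

*of the optimum. For all $\lambda<\mu$ and $\varepsilon>0$, some graph has a population of minimum vertex covers that attains at most this fraction plus $\varepsilon$. Every other population of minimum vertex covers obtained from it by at most $\lambda$ replacements is strictly worse.*

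*Proof.* In this proof, let $g(x)=x^2$ and $h(x)=x(\mu-x)$. The variance formula gives

$$\Gamma(k,j)=\sigma\Bigl(\frac{h(k)+h(j)}{\mu-1}-(k-j)^2\Bigr)\le\frac{2\sigma h(k)}{\mu-1},$$

because $h(j)-h(k)\le(\mu-1)|k-j|$. The proof of Theorem 1 now applies with $\mu-1$ in place of $\log\mu$.

Lemma 2 used only concavity, $h(0)=h(\mu)=0$ and $h(2)=2h(1)-2$, so it also holds for this $h$. Keep the constant words and the $\mu$ cyclic words that use the same shift in all groups. Replace $z$ by a new position at which each of these $2\mu$ words has its own symbol.

Join two elements by an edge if no word contains both. Every position is a clique, and an element of the new position lies in only one word. Hence the maximum independent sets are exactly the words. The minimum vertex covers are their complements, and complementation preserves distances.

Take the population of the $\mu$ cyclic words. Its contribution from the new position is as large as possible and does not grow with $G$. Repeating a cyclic word strictly lowers the diversity. By Lemma 2, so does introducing between 1 and $\lambda$ constant words. Comparing with the $\mu$ constant words, for small $\delta$ and large $G$, gives the ratio. ∎

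## 5 Selection by Subsample Entropy

In Section 4, a constant word is rejected because it raises many counts from 1 to 2, where $h$ bends most sharply. We smooth this effect by keeping an archive $A$, a multiset of $M\ge\mu$ acceptable solutions. Its score is the expected entropy of $\mu$ independent uniform draws from it:

$$\Phi(A)=\sum_v\beta\bigl(k_v(A)/M\bigr),\qquad\beta(p)=\frac1\mu\,\mathbb E\,h(\mathrm{Bin}(\mu,p)).$$

> **Algorithm 2: DIVEA with subsample entropy.**
> 1. Fill $A$ with $M$ acceptable solutions, for instance copies of those from DGS.
> 2. Repeatedly mutate a random member. If the offspring is acceptable, add it and remove a member so that $\Phi$ is maximal.
> 3. To produce the output, fix the $\mu$ draws one after another. Each time, choose a member of $A$ that maximises the conditional expectation of $H$.

The conditional expectations are explicit binomial sums and never decrease in step 3. So the output has entropy at least $\Phi(A)$.

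### 5.1 Approximation Guarantee

**Lemma 3.** *For $p=0$ and for $1/\mu\le p\le1$, we have $\beta(p)\ge-\rho_\mu\,p\log p$.*

*Proof.* Both sides vanish at $p=0$ and $p=1$. Let $X\sim\mathrm{Bin}(\mu-1,p)$. The identity $k\binom\mu k=\mu\binom{\mu-1}{k-1}$ gives $\beta(p)=p\,\psi(p)$, where

$$\psi(p)=\mathbb E\log\frac\mu{1+X}.$$

Differentiating the binomial expectation gives

$$-p\,\psi'(p)=\mathbb E\bigl[X\log(1+1/X)\bigr],$$

where the term for $X=0$ is zero. Since $x\log(1+1/x)$ is increasing, the right side is non-decreasing in $p$. Thus $t\mapsto\psi(e^{-t})$ is concave, and it vanishes at $t=0$. It follows that $\psi(p)/\log(1/p)$ is non-decreasing in $p$. Its value at $p=1/\mu$ is $(\log\mu-\kappa_\mu)/\log\mu=\rho_\mu$. ∎

**Theorem 3.** *Let $\mathcal F$ be any non-empty family. Almost surely, from some generation on, the output of Algorithm 2 has entropy at least $(\rho_\mu-3\mu/M)H^*$. If offspring are chosen by linear queries, then for $0<\varepsilon<1$, entropy $(\rho_\mu-\varepsilon)H^*$ is reached with $M=\lceil6\mu/\varepsilon\rceil$ and $O(\mu^2\varepsilon^{-2}\log(2/\varepsilon))$ queries.*

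*Proof.* The second differences of $h$ lie in $[-2,0]$, since $d$ is increasing and concave with $d(1)-d(0)=2$. For $X\sim\mathrm{Bin}(\mu-2,p)$, we obtain

$$\beta''(p)=(\mu-1)\,\mathbb E\bigl[h(X+2)-2h(X+1)+h(X)\bigr]\in[-2\mu,0].\tag{3}$$

Any two acceptable solutions have Hamming distance at most $3H^*$. To see this, take $\lfloor\mu/2\rfloor$ copies of one and $\lceil\mu/2\rceil$ of the other. Each element of their symmetric difference has frequency in $[1/3,2/3]$ and contributes more than $1/3$ to the entropy.

Let $Q$ be an optimal population, $p_v=k_v(A)/M$ and $q_v=k_v(Q)/\mu$. Obtain $A'$ by replacing a random member of $A$ with a random member of $Q$. Put $\xi_v=k_v(A')-k_v(A)$. Then $\mathbb E\xi_v=q_v-p_v$ and $\sum_v\xi_v^2\le3H^*$. Taylor's theorem with (3), concavity of $\beta$, and Lemma 3 give

$$\begin{aligned}\mathbb E\Phi(A')-\Phi(A)&\ge\frac1M\sum_v\beta'(p_v)(q_v-p_v)-\frac{3\mu H^*}{M^2}\\&\ge\frac1M\Bigl(\sum_v\beta(q_v)-\Phi(A)\Bigr)-\frac{3\mu H^*}{M^2}\\&\ge\frac1M\Bigl(\bigl(\rho_\mu-3\mu/M\bigr)H^*-\Phi(A)\Bigr).\end{aligned}$$

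So an improving replacement exists whenever $\Phi(A)<(\rho_\mu-3\mu/M)H^*$. The first claim follows as in Theorem 1.

Like $H$, the score $\Phi$ is affine in each single member, so $M$ linear queries find the best replacement. Each such step removes at least a $1/M$ fraction of the remaining gap to $(\rho_\mu-3\mu/M)H^*$. After $\lceil M\ln(2/\varepsilon)\rceil$ steps, the gap is at most $\varepsilon H^*/2$. Since $3\mu/M\le\varepsilon/2$, the second claim follows. ∎

The ratio $\rho_\mu$ is strictly larger than $\theta_{\mu,1}$ for every $\mu\ge3$. Indeed, $g(x)\le x(x-1)$ for integers $x\ge0$, strictly for $x\ge3$, so $\kappa_\mu<1-1/\mu$. Together with $2(1-1/\mu)\le\log\mu$, this gives

$$1-\rho_\mu<\frac{1-1/\mu}{\log\mu}\le1-\theta_{\mu,1}.$$

### 5.2 Limitations of All Oracle Algorithms

The final bound allows any selection rule and any archive size. The threshold is given as part of the input.

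**Theorem 4.** *Fix $\mu\ge2$ and $0<\varepsilon<1$. Let $B$ be large and $n=\mu B$. Consider a randomised algorithm making at most $t=e^{\varepsilon^2B/(2\mu)}$ function evaluations and linear queries in total. There is a monotone submodular $f$, with constraint $|X|\le B$ and threshold $f_{\min}=\max f=B$, on which it returns a population of entropy at least $(\rho_\mu+\varepsilon)H^*$ with probability only $e^{-\Omega(B)}$.*

*Proof.* Let $V=\{1,\dots,B\}\times\mathbb Z_\mu$, and identify each string in $\mathbb Z_\mu^B$ with the corresponding $B$-element set. Lexicographic tie-breaking amounts to a small perturbation of the weights, so we may assume that linear queries have no ties.

**A random family.** Let $\mathcal C$ consist of $N=\lfloor e^{\varepsilon^2B/\mu}\rfloor$ independent uniform strings, and put $\eta=(n+2)^2/N$. We claim that with positive probability both of the following hold.

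- (a) Every multiset of $\mu$ members of $\mathcal C$ has entropy less than $(\rho_\mu+\varepsilon)B\log\mu$.
- (b) For every $w\in\mathbb R^V$, at most an $\eta$ fraction of all strings $X$ satisfy $w(X)>\max_{C\in\mathcal C}w(C)$.

For (a), fix $\mu$ indices in $\{1,\dots,N\}$. The entropy of the corresponding strings is a sum of $B$ independent terms in $[0,\log\mu]$, one per position. For distinct indices, each term has mean

$$\mathbb E\,h(\mathrm{Bin}(\mu,1/\mu))=\rho_\mu\log\mu.$$

An index used $r$ times replaces a $\mathrm{Bin}(r,1/\mu)$ summand of each count by a variable with the same mean and values in $\{0,r\}$. By concavity of $h$, this cannot increase the mean entropy. Hoeffding's inequality and a union bound show that (a) fails with probability at most $N^\mu e^{-2\varepsilon^2B}\le e^{-\varepsilon^2B}$.

For (b), halfspaces in $\mathbb R^n$ have VC dimension $n+1$. By Sauer's lemma, they cut out at most $2^{(n+1)^2}$ sets of strings. Each such set of density above $\eta$ misses $\mathcal C$ with probability at most $e^{-\eta N}=e^{-(n+2)^2}$. The set in (b) is cut out by a halfspace and misses $\mathcal C$. So (b) fails with probability $o(1)$, which proves the claim. Fix such a $\mathcal C$.

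**The instances.** Using a standard device (see Nisan and Segal 2006), we encode a family $\mathcal F$ of $B$-element sets by

$$f_{\mathcal F}(X)=\begin{cases}B-\tfrac12&\text{if }|X|=B\text{ and }X\notin\mathcal F,\\ \min\{|X|,B\}&\text{otherwise.}\end{cases}$$

The marginal gains are 1 at sets of size at most $B-2$. They lie in $\{1/2,1\}$ at size $B-1$ and in $\{0,1/2\}$ at size $B$, and they vanish beyond. Hence $f_{\mathcal F}$ is monotone and submodular, and its acceptable solutions are exactly the members of $\mathcal F$.

For a uniformly random string $q$, let

$$\mathcal F_q=\mathcal C\cup\{q+(l,\dots,l):l\in\mathbb Z_\mu\}.$$

The $\mu$ added strings are pairwise disjoint, so $H^*=B\log\mu$. Each of them is uniformly distributed.

**The added strings stay hidden.** Fix the random choices of the algorithm, and make it evaluate its $\mu$ output sets. Run it on the instance for $\mathcal C$. This determines at most $t+\mu$ queries, independently of $q$.

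By (b), a given linear query has a different answer for $\mathcal F_q$ with probability at most $\mu\eta$. A given function evaluation has a different answer with probability at most $\mu\cdot\mu^{-B}\le\mu\eta$. So the two runs agree except with probability at most

$$(t+\mu)\mu\eta=e^{-\Omega(B)}.$$

If they agree, then either an output set is unacceptable, or all output sets lie in $\mathcal C$ and (a) applies. Averaging over the random choices of the algorithm yields a string $q$ with the claimed property. ∎

## 6 Conclusions

Greedy sampling followed by DIVEA has worst-case entropy ratio exactly $\theta_{\mu,1}$ in unlimited time. More offspring raise the ratio to $\theta_{\mu,\lambda}$, and the loss disappears only at $\lambda=\mu$. Selecting an archive by subsample entropy approaches $\rho_\mu$ with a single offspring. For fixed $\mu$, this is the best ratio attainable with subexponentially many function evaluations and linear queries.
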